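# Lasting Security from One Unannounced Attack in Byzantine Team MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

In a Byzantine team MDP, hidden compromised agents overwrite their part of a planned joint action. Sun and Wang bound security regret by a square-root term plus the cumulative response gap $D_K$, which is small only if the attacker is nearly worst-case almost all the time. We ask whether one short attack can secure the team for good. The attacker is nearly worst-case during $L$ consecutive episodes, at an unknown time, and arbitrary before and afterwards. Every later policy must be $\epsilon$-secure in expectation.

We first show that no-regret learners fail this requirement, even when the attack occupies half of the run. We then give a polynomial-time learner for which $L=\widetilde O(H^6SA/\epsilon^3)$ suffices, provided the attack is accurate to $\epsilon/O(\log K)$. Thus polylogarithmically many attacked episodes can give sublinear security regret even when $D_K$ is linear. A lower bound of $\widetilde\Omega(H^4SA/\epsilon^3)$ shows that the dependence on $S$, $A$ and $\epsilon$ is optimal. An announced attack needs only order $\epsilon^{-2}$ episodes, so unknown timing costs a factor $1/\epsilon$. Finally, the exponent returns to two when the attack is polynomially more accurate than the target.

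## 1 Introduction

A compromised teammate need not attack constantly. It may cooperate for a long time, attack briefly, and then reward behavior that it plans to exploit later. The attack reveals which policies are safe. The team, however, cannot tell which part of its history was the attack, so it does not know which lessons to keep.

Sun and Wang [1] introduced Byzantine team MDPs and proved a security-regret bound of $\widetilde O(H^2S\sqrt{AK})+\mathbb E[D_K]$ for $K$ episodes, horizon $H$, $S$ states and $A$ joint actions. Here $D_K$ sums the amounts by which the realized responses fall short of worst responses. They also showed that an attacker who never attacks can force linear security regret. Neither result covers an attacker who attacks once. We call such an attack a *campaign*, and call a learner *immune* if it stays secure afterwards.

We answer three questions.

**Does small regret give immunity?** No. Every learner with $\widetilde O(\sqrt K)$ return regret can be lured into linear security regret after a campaign of length $K/2$ and accuracy $\widetilde O(K^{-1/2})$ (Proposition 3.1).

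**How long must a campaign be?** The answer is $\widetilde\Theta(SA/\epsilon^3)$ up to powers of $H$, for campaigns of accuracy $\Theta(\epsilon/\log K)$ and horizons that are at least polylogarithmic (Theorems 3.2 and 4.4). The upper bound stores $O(\log K)$ candidate policies in a binary counter and never tries to locate the campaign.

**Does the attacker's accuracy matter?** It changes the exponent. For exact campaigns, and for campaigns of accuracy $\epsilon/\widetilde O(H^2S^2A)$, length $\widetilde O(\mathrm{poly}(H,S,A)/\epsilon^2)$ suffices (Theorem 4.5).

### 1.1 Related Work

**Hidden opponents.** Tian et al. [2] and Liu et al. [3] study Markov games with unobserved opponent actions. Square-root regret against arbitrary opponents was obtained by Appel and Kosoy [4] for robust MDPs, sharpened in [1], and recently proved for simultaneous-move games by Liu et al. [5]. These results control the return against the realized opponent. Converting them to security guarantees costs $D_K$.

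**Misleading feedback and last iterates.** Outside a campaign, our attacker can only make a policy look better than it is. It resembles the helpful adversary of semi-random models [6]. Lyu and Xu [7] study selection when an opponent changes the candidates' values, whereas our values are fixed and their evaluations are unreliable. Last-iterate results for games, such as [8], prescribe the behavior of both players. We know of no earlier guarantee based on one unannounced window of worst responses.

**Borrowed techniques.** Our training routine is optimistic Q-learning [9], with a small change to its analysis. Our counter borrows from the logarithmic method [10] and from small working sets in adaptive regret [11]. Its error grows by levels, as in tournaments with imprecise comparisons [12]. The lower bound uses standard combination locks and the tree of arms from [13]. Theorem 4.5 uses the Bellman certificates of [1, 4], halving [14], and an optimistic prior as in [15].

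## 2 Byzantine Team MDPs with Attack Campaigns

### 2.1 Model and Security Benchmark

We use the insider model of [1]. Each episode starts at $s_1$ and has $H$ stages. At each stage the team plans a joint action $a$. An unknown fixed coalition sees $a$ and replaces its own coordinates by an overwrite $u$. The executed action determines the law of a reward $R\in[0,1]$ and a next state $S'$. The team observes $(R,S')$ but not $u$.

Let $\Gamma_{h,s,a}$ be the convex hull of the laws of $(R,S')$ over all overwrites. Under any response, the conditional law of the next outcome lies in this set. For a Markov policy $\pi$, let $V^\pi_{H+1}=0$ and
$$Q_h^\pi(s,a)=\min_{\nu\in\Gamma_{h,s,a}}\mathbb E_\nu[R+V^\pi_{h+1}(S')],\qquad V^\pi_h(s)=\sum_a\pi_h(a|s)Q_h^\pi(s,a).$$
Define $Q^\star$ and $V^\star$ in the same way, with a maximum over $a$. By [1, Proposition 3.1 and Theorem 3.2], the worst-case return of $\pi$ is $W(\pi)=V_1^\pi(s_1)$, and the optimal security value is $v^\star=V_1^\star(s_1)$. For a law $\sigma$ over policies, write $W(\sigma)=\mathbb E_{\pi\sim\sigma}W(\pi)$.

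### 2.2 Campaigns and Immunity

There are $K\ge2$ episodes. In episode $k$ the learner draws a Markov policy $\pi_k$ and receives total reward $G_k$. The responder may use the whole past, including $\pi_k$ and the learner's earlier random choices. Let $m_k$ be the conditional mean of $G_k$ given the past and $\pi_k$. The *response gap* is $d_k=m_k-W(\pi_k)\ge0$. As in [1], put
$$\mathrm{Reg}^{\rm sec}_K=\sum_k\bigl(v^\star-W(\pi_k)\bigr),\qquad \mathrm{Reg}_K=\sum_k(v^\star-m_k),\qquad D_K=\sum_kd_k.$$

**Definition 2.1 (Immunity).** An *$(L,\gamma)$-campaign* is a run of $L$ consecutive episodes with $d_k\le\gamma$. Let $\mathcal C_k$ be the event that such a campaign ends before episode $k$. A learner is *$(L,\gamma,\epsilon)$-immune* if, for every instance of the given size, every responder and every $k\le K$,
$$\mathbb E\bigl[(v^\star-W(\pi_k))\mathbf 1_{\mathcal C_k}\bigr]\le\epsilon.$$

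The learner knows $H,S,A,K,\epsilon$, but is not told whether or when a campaign occurs. Let $T$ be the last episode of the first campaign, or $K$ if there is none. Summing the definition over $k$ gives
$$\mathbb E[\mathrm{Reg}^{\rm sec}_K]\le H\,\mathbb E[T]+\epsilon K.\tag{1}$$

Throughout, $0<\epsilon\le H$ and $\iota=\log(2H^2SAK/\epsilon)$. The letter $C$ denotes sufficiently large absolute constants, and $\widetilde O$ hides logarithmic factors.

## 3 What Unannounced Attacks Cost

In this section $S\ge8$, $A\ge4$ is even, and $H$ is divisible by four. Both results use two agents, one of whom is known to be compromised. The responder follows a fixed script that ignores the learner's policies and planned actions.

### 3.1 Why Small Regret Is Not Immunity

**Proposition 3.1 (No-regret learners can be lured).** Let $K$ be even, $L=K/2$, $0<\gamma\le H/4$ and $H\ge C\log(HSK/\gamma)$. Suppose a learner always satisfies $\mathbb E[\mathrm{Reg}_K]\le\gamma K/8$. Then, for some instance and responder,
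$$\mathbb E\Bigl[\mathbf 1_{\mathcal C_{L+1}}\sum_{k>L}\bigl(v^\star-W(\pi_k)\bigr)\Bigr]\ge HK/64.$$

After the campaign, the attacker shows the team a new combination lock and pays slightly more for opening it. A no-regret learner must open it. The lock may lead to a trap that the campaign had no reason to reveal.

### 3.2 A Cubic Lower Bound

**Theorem 3.2 (Necessary campaign length).** Let $0<\gamma\le\epsilon\le H/36$, $H\ge C(\epsilon/\gamma)\log(HSL/\gamma)$ and $K>10L\epsilon/\gamma$. If an $(L,\gamma,\epsilon)$-immune learner exists, then
$$L\ge\frac1C\cdot\frac\gamma\epsilon\cdot\frac{H^4SA}{\epsilon^3}.$$

An immune learner can open a newly revealed lock only with probability $O(\epsilon/H)$. The attacker reveals another lock every $L$ episodes and lowers the return slightly each time. Eventually the learner must solve a bandit problem behind the locks, although it could visit that problem in only an $O(\epsilon/H)$ fraction of episodes. Appendix A proves both results.

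## 4 Immunity through Ranked Candidates

**Method.** The learner trains new candidates continually, using a small fraction of episodes. A candidate trained during the campaign is good, and older bad candidates are exposed if they are tested during the campaign. It would therefore suffice to deploy the oldest candidate that has never failed a test. The difficulty is that the list can grow with $K$, so a short campaign cannot test all of it. We must prune the list without knowing which member is good.

### 4.1 Candidates and Trainers

Set
$$\gamma=\frac{\epsilon}{42\log_2K},\qquad \rho=\frac{\epsilon}{3H},\qquad \delta=\frac{\epsilon}{9HK}.$$
A *candidate* is a law $\sigma$ over Markov policies together with a number $\bar v$. Its *defect* is $\Delta=\bar v-W(\sigma)$.

**Definition 4.1 (Trainer).** A *trainer of length $N$* controls $N$ episodes, not necessarily consecutive, and returns a candidate. Against any responder, and conditionally on the past, the following must hold with probability at least $1-\delta$:

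1. $\bar v\ge v^\star$;
2. if $d_k\le\gamma$ in all $N$ episodes, then $\Delta\le4\gamma$.

**Lemma 4.2.** Optimistic Q-learning gives a polynomial-time trainer of length $N=\lceil CH^5SA\iota/\gamma^2\rceil$.

If the campaign were announced, the learner could train once and keep the result, so length $\widetilde O(H^5SA/\epsilon^2)$ would suffice.

More generally, let $N\ge CH^2\iota/\gamma^2$. Any algorithm with $\mathrm{Reg}_N\le\gamma N$ with probability $1-\delta/2$ gives a trainer. Take $\sigma$ uniform on its policies, take $\bar v$ to be its average return plus $2\gamma$, and apply Azuma's inequality. The reduction below uses only Definition 4.1, so it also applies to blind attackers whenever such an algorithm is available.

### 4.2 The Ranked Counter

**Algorithm 1.** Keep a list of candidates, initially empty, ordered by age. Each has an integer *rank* $r\ge1$.

In each episode, with probability $1-\rho$, draw $\pi_k$ from the oldest candidate, or play arbitrarily if the list is empty. With probability $\rho$, the episode is a *probe*. Probes execute the following round repeatedly.

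1. **Audit.** For each listed candidate, play $n=\lceil CH^2\iota/\gamma^2\rceil$ fresh draws from $\sigma$, and let $\bar G$ be their average return. Delete the candidate if $\bar v-\bar G>(4r+1)\gamma$.
2. **Train.** Run the trainer from scratch and append its output with rank 1.
3. **Carry.** While two candidates have equal rank, delete the younger and increase the rank of the older by one.

A carry may delete the only candidate trained in the campaign. In exchange, the older candidate faces a more lenient audit. The next lemma shows that this exchange is safe.

Call an audit *accurate* if $|\bar G-W(\sigma)-\bar d|\le\gamma$, where $\bar d$ is the average response gap in its episodes.

**Lemma 4.3 (One round suffices).** Suppose that all audits are accurate and all training runs satisfy both properties of Definition 4.1. If a complete round lies within a campaign, then at every later time the list is nonempty and its oldest member satisfies $v^\star-W(\sigma)\le\epsilon/3$.

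*Proof.* Accuracy has two consequences.

- (a) A candidate with $\Delta\le4r\gamma$ passes every audit, because $\bar G\ge W(\sigma)-\gamma$.
- (b) A candidate that passes an audit within a campaign has $\Delta\le(4r+3)\gamma$, because then $\bar G\le W(\sigma)+2\gamma$.

Call a candidate *vetted* if it is listed just after the training step of the given round. Ranks never decrease, so every vetted candidate satisfies $\Delta\le(4r+3)\gamma$ at its current rank. Any listed candidate older than a vetted one is also vetted.

Call a vetted candidate an *anchor* if $\Delta\le4r\gamma$. The candidate trained in the given round is an anchor. We claim that the list always contains an anchor from then on. By (a), audits never delete one. If a carry deletes an anchor of rank $r$, the survivor is older and hence vetted. Its defect is at most $(4r+3)\gamma\le4(r+1)\gamma$, and its new rank is $r+1$. It is therefore an anchor, which proves the claim.

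Thus the oldest candidate exists and is vetted. Reaching rank $r$ consumes $2^{r-1}$ training runs, so $r\le1+\log_2K\le2\log_2K$. Finally,
$$v^\star-W(\sigma)\le\Delta\le7r\gamma\le\epsilon/3.\qquad\square$$

### 4.3 Immunity Guarantee

**Theorem 4.4 (Sufficient campaign length).** With the trainer of Lemma 4.2, Algorithm 1 is $(L,\gamma,\epsilon)$-immune for
$$\gamma=\frac{\epsilon}{42\log_2K},\qquad L=O\!\left(\frac{H^6SA\,\iota^4}{\epsilon^3}\right).$$
Its memory and its time per episode are polynomial in $H,S,A,1/\epsilon$ and $\log K$.

For this $\gamma$, Theorem 3.2 applies when $\epsilon\le H/36$, $H\ge C\iota^2$ and $K\ge CH^6SA\iota^5/\epsilon^3$. The shortest sufficient campaign length then lies between
$$\widetilde\Omega(H^4SA/\epsilon^3)\quad\text{and}\quad\widetilde O(H^6SA/\epsilon^3).$$

For fixed $H,S,A$, we may take $\epsilon$ of order $(\log K)^{-1/3}$ in (1). One run of $\log^5K$ worst responses, anywhere in the first $o(K)$ episodes, then gives $o(K)$ security regret. No condition on $D_K$ is needed.

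### 4.4 Nearly Exact Campaigns

The lower bound needs room for about $\epsilon/\gamma$ locks. A restriction of this kind is necessary.

**Theorem 4.5 (Quadratic length).** There is an $(L,\gamma,\epsilon)$-immune learner with
$$\gamma=\widetilde\Omega\!\left(\frac{\epsilon}{H^2S^2A}\right),\qquad L=\widetilde O\!\left(\frac{H^{10}S^7A^3}{\epsilon^2}\right).$$

The exponent two is optimal even for a two-armed bandit with a powerless coalition. This learner is not computationally efficient. It samples candidates using weights that only decrease, and a campaign ensures that a constant fraction of the total weight can never be lost.

### 4.5 Comparison with the Closest Guarantees

| Work | Nearly worst responses occur | Guarantee |
|---|---|---|
| Sun and Wang [1] | throughout, on average | security regret $\widetilde O(H^2S\sqrt{AK})+\mathbb E[D_K]$ |
| Lemma 4.2 | in one announced window | $L=\widetilde O(H^5SA/\epsilon^2)$ |
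| Theorem 4.4 | in one unannounced window | $L=\widetilde O(H^6SA/\epsilon^3)$ |
| Theorem 4.5 | in one unannounced window, more accurately | $L=\widetilde O(\mathrm{poly}(H,S,A)/\epsilon^2)$ |

A better analysis of the learners in [1, 4, 5] could not give our guarantees. The proof of Proposition 3.1 applies to each of them, since its responder is Markov and blind to the plan, and its rewards are deterministic.

## 5 Conclusion

One short attack can secure a team for the rest of its operation, even if the team never learns when the attack occurred. Unknown timing raises the necessary length from order $\epsilon^{-2}$ to order $\epsilon^{-3}$, and nearly exact attacks restore the exponent two. We leave open the factor $H^2$ between Theorems 3.2 and 4.4, and the optimal dependence on dimension for exact campaigns.

## A Proofs for Section 3

### A.1 The corridor of locks

Fix integers $M,b\ge1$ and put $\ell=\lfloor\log_2(S/2)\rfloor$ and $p_i=1/2-i\gamma/H$. Assume
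$$1+Mb+\ell\le H/4,\qquad p_M\ge1/4.\tag{2}$$
The honest agent has actions $0,\dots,A/2-1$. The compromised agent has actions $u\in\{0,1\}$. The states are *idle*, *out*, *win*, *lose*, and $2^\ell$ further states that are reused across stages, one of which is called *in*. This makes at most $S$ states. Episodes start in *idle*, and the state stays unchanged unless a rule below applies.

*Locks.* Stages $2,\dots,1+Mb$ are divided into blocks of length $b$, called locks $M,M-1,\dots,1$ in order of time. Each of these stages has a key bit $z_h$. At the stage just before any lock, $u=1$ moves *idle* to *in*. At a lock stage, *in* moves to *out* unless the honest action has parity $z_h$.

*Arms.* If the team is still *in* after lock 1, the parities of its next $\ell$ honest actions select one of $2^\ell$ leaves. At a leaf in stage $h\in(H/4,H/2]$, honest action $0$ waits, and any other action $a$ pulls the arm $(h,\text{leaf},a)$. The number of arms is
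$$n=2^\ell(A/2-1)H/4\ge\max\{4,HSA/64\}.$$

*Lotteries.* Pulling an arm triggers a lottery. So does being *out*, or waiting at a leaf, at stage $H/2$. A lottery moves to *win* or *lose*. Its winning probability is $1/2$ if $u=0$, and is a number called the *floor* if $u=1$. At stage $H/2$, *idle* moves to *win* or *lose* with equal probability. The only reward is 1 per stage in *win* during the last $H/2$ stages.

We use two kinds of instance.

- The *trap instance* $\mathcal M_i$, for $1\le i\le M$, has floor $p_i$. If the team is *in* and plays the right parity at the last stage of lock $i$, then $u=1$ sends it to *lose*.
- The *arm instance* $\mathcal M^x$ has floor $p_M$ and no trap. Arm $x$ wins with probability $1/2$ under both overwrites.

*The script.* For $0\le i\le M$, phase $i$ consists of episodes $iL+1,\dots,(i+1)L$. In phase 0 the responder leaves the team idle. In phase $i\ge1$ it moves the team *in* just before lock $i$ and never uses a trap. It mixes overwrites so that every lottery is won with probability $p_i$, except for arm $x$ in $\mathcal M^x$.

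Draw the key uniformly at random. Let $\mathbb P$ be the joint law of the key, policies and trajectories when all lotteries in each phase $i$ have winning probability $p_i$. Through the end of phase $i$, the script is feasible in $\mathcal M_i$ and generates exactly $\mathbb P$.

Let $\phi_i(\pi)$ be the probability that $\pi$ plays all $b$ parities of lock $i$ correctly when placed at its entrance.

**Lemma A.1.** In $\mathcal M_i$ we have $v^\star-W(\pi)\ge H\phi_i(\pi)/8$. Moreover, phase $i-1$ is an $(L,\gamma)$-campaign for $\mathcal M_i$, except with probability at most $LH2^{-b}/(2\gamma)$.

*Proof.* The attacker can trap a Markov policy with probability at most $\phi_i(\pi)$, and an untrapped episode is won with probability at least $p_i$. Entering at lock $i$ and using the trap and the floor attains both bounds. Hence
$$W(\pi)=\tfrac H2p_i\bigl(1-\phi_i(\pi)\bigr),\qquad v^\star=\tfrac H2p_i\ge H/8.$$
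This proves the first claim.

In phase $i-1$ we have $m_k=Hp_{i-1}/2$, so $d_k\le\gamma/2+H\phi_i(\pi_k)/4$. The team has never been *in* during lock $i$, so $\pi_k$ is independent of that lock's key. Therefore $\mathbb E\phi_i(\pi_k)=2^{-b}$. Markov's inequality at level $2\gamma/H$ and a union bound over the phase finish the proof. $\square$

### A.2 Proof of Proposition 3.1

Take $M=1$ and $b=\lceil\log_2(KH/\gamma)\rceil$, so that (2) holds. Change phase 1 of the script so that the lottery overwrite is $u=1$ at *out* and $u=0$ at leaves. Let $\mathcal M^+$ have floor $p_1$ and no trap, with every lottery at a leaf won with probability $1/2$ under both overwrites. The modified script generates the same law in $\mathcal M^+$ and $\mathcal M_1$.

In $\mathcal M^+$ we have $v^\star=H/4$ and $\mathrm{Reg}_K=\frac\gamma2\sum_{k>L}(1-\phi_1(\pi_k))$. The regret assumption therefore gives $\mathbb E\sum_{k>L}\phi_1(\pi_k)\ge K/4$.

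In $\mathcal M_1$, Lemma A.1 shows that $\mathcal C_{L+1}$ fails with probability at most $1/4$. Hence
$$\mathbb E\Bigl[\mathbf 1_{\mathcal C_{L+1}}\sum_{k>L}\bigl(v^\star-W(\pi_k)\bigr)\Bigr]\ge\frac H8\Bigl(\frac K4-\frac K8\Bigr)=\frac{HK}{64}.$$
This is an average over keys, so some key attains the bound. $\square$

### A.3 Proof of Theorem 3.2

Take $M=\lceil8\epsilon/\gamma\rceil\le9\epsilon/\gamma$ and $b=\lceil\log_2(LH^2/(\gamma\epsilon))\rceil$. Put $\theta=M\gamma/H\le9\epsilon/H\le1/4$. The hypotheses give (2) and $K>(M+1)L$. Immunity holds for each key, and hence on average over keys.

*Step 1: arms are rarely pulled.* By Lemma A.1, phase $i-1$ is a campaign for $\mathcal M_i$ except with probability $\epsilon/H$. For $k$ in phase $i$, immunity in $\mathcal M_i$ thus gives
$$\mathbb E\phi_i(\pi_k)\le8\epsilon/H+\epsilon/H.$$
Pulling an arm in phase $i$ requires opening lock $i$. If $N_x$ counts the pulls of arm $x$ over all phases, then under $\mathbb P$,
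$$\sum_x\mathbb E N_x\le9ML\epsilon/H.\tag{3}$$

*Step 2: the good arm must be found.* Let $\psi_x(\pi)$ be the probability that $\pi$ pulls $x$ when it enters at lock $M$. Since $\pi$ is Markov, entering later only removes factors from this probability. Staying idle wins with probability $1/2$, as does pulling $x$. So in $\mathcal M^x$ the script for phase $M$ is an exact worst response to every policy, and
$$W(\pi)=\tfrac H2\bigl(p_M+\theta\psi_x(\pi)\bigr),\qquad v^\star-W(\pi)\ge4\epsilon\bigl(1-\psi_x(\pi)\bigr).$$
Let $\hat\pi=\pi_{(M+1)L+1}$, and let $\mathbb P^x$ be the law generated in $\mathcal M^x$ up to the choice of $\hat\pi$. Immunity gives $\mathbb E^x\psi_x(\hat\pi)\ge3/4$.

*Step 3: change of measure.* We have $\sum_x\psi_x\le1$ and $n\ge4$. Thus the total variation distance between $\mathbb P$ and $\mathbb P^x$, averaged over $x$, is at least $1/2$. The two experiments differ only in the lotteries of arm $x$. Since $\mathrm{kl}(p_i,1/2)\le4\theta^2$, the chain rule gives $\mathrm{KL}(\mathbb P\|\mathbb P^x)\le4\theta^2\mathbb EN_x$. By Pinsker's and Jensen's inequalities and (3),
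$$\frac14\le\frac{2\theta^2}{n}\sum_x\mathbb EN_x\le\frac{18\,\theta^2ML\epsilon}{nH}.$$
Substituting $\theta\le9\epsilon/H$, $M\le9\epsilon/\gamma$ and $n\ge HSA/64$ proves the theorem. $\square$

## B Proofs for Section 4

### B.1 Proof of Lemma 4.2

Number the trainer's episodes $1,\dots,N$, and let $D$ be the sum of their response gaps. We may assume $N\le K$. Put $\alpha_t=(H+1)/(H+t)$ and $\alpha_t^i=\alpha_i\prod_{j=i+1}^t(1-\alpha_j)$. By [9, Section 4, including Lemma 4.1], for $t,i\ge1$,
$$\sum_{i\le t}\alpha_t^i=1,\qquad\sum_{i\le t}(\alpha_t^i)^2\le\frac{2H}t,\qquad\sum_{t\ge i}\alpha_t^i=1+\frac1H.\tag{4}$$

Suppose that before episode $k$, the triple $(h,s,a)$ was visited in episodes $k_1<\dots<k_t$. Set $Q_{k,h}(s,a)=H$ if $t=0$. Otherwise set
$$Q_{k,h}(s,a)=\sum_{i\le t}\alpha_t^iU_{k_i,h}+b_t,\qquad U_{k,h}=R_{k,h}+V_{k,h+1}(S_{k,h+1}),$$
where $b_t=C\sqrt{H^3\iota/t}$, $V_{k,h}(s)=\min\{H,\max_aQ_{k,h}(s,a)\}$ and $V_{k,H+1}=0$. The policy $\pi_k$ is greedy for $Q_k$. The trainer returns the uniform law $\sigma$ on $\pi_1,\dots,\pi_N$ and $\bar v=\frac1N\sum_kV_{k,1}(s_1)$.

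*Step 1: optimism.* Let $\xi_{k,h}$ be $R_{k,h}+V^\star_{h+1}(S_{k,h+1})$ minus its conditional mean given the history through $A_{k,h}$. Define $x_{k,h}$ by
$$U_{k,h}=Q_h^\star(S_{k,h},A_{k,h})+x_{k,h}+\xi_{k,h}.\tag{5}$$
The outcome law lies in $\Gamma$, so $x_{k,h}\ge(V_{k,h+1}-V^\star_{h+1})(S_{k,h+1})$. By Azuma's inequality and (4), with probability $1-\delta/2$ we have $|\sum_i\alpha^i_t\xi_{k_i,h}|\le b_t$ for all triples and all $t$. Induction on $k$ then gives $Q_k\ge Q^\star$, $V_k\ge V^\star$ and $x_{k,h}\ge0$. In particular, $\bar v\ge v^\star$.

*Step 2: a recursion over stages.* Define
$$X_h=\sum_kx_{k,h},\qquad Y_h=\sum_k\Bigl(V_{k,h}(S_{k,h})-\sum_{j\ge h}R_{k,j}\Bigr),\qquad B=C\bigl(HSA+\sqrt{H^3SAN\iota}\bigr).$$
We use $O(H)$ further martingale sums over $k$, each with increments $O(H)$. With probability $1-\delta/2$, all are $O(H\sqrt{N\iota})$ and can be absorbed into $B$.

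By the last identity in (4) and $x_{k,h}\ge0$,
$$\sum_k(Q_{k,h}-Q^\star_h)(S_{k,h},A_{k,h})\le(1+1/H)X_h+B/2.$$
Since $Y_h-Y_{h+1}=\sum_k(V_{k,h}(S_{k,h})-U_{k,h})$, greediness and (5) give
$$Y_h\le Y_{h+1}+X_h/H+B.\tag{6}$$

*Step 3: using the response gap.* Equation (5) also gives
$$X_h=Y_{h+1}+\sum_k\Bigl(\sum_{j\ge h}R_{k,j}-Q_h^\star(S_{k,h},A_{k,h})\Bigr)-\sum_k\xi_{k,h}.$$
Condition on the past and $\pi_k$. The Bellman recursion for $\pi_k$ shows that $\sum_{j<h}R_{k,j}+Q^{\pi_k}_h(S_{k,h},A_{k,h})$ has mean at least $W(\pi_k)$. Since $Q^\star\ge Q^{\pi_k}$, the $k$th term in parentheses has conditional mean at most $d_k$. Hence $X_h\le Y_{h+1}+D+B$, and (6) yields
$$Y_h+D\le(1+1/H)(Y_{h+1}+D)+2B.$$
Starting from $Y_{H+1}=0$, we obtain $Y_1+D\le eD+4HB$. Therefore
$$N\Delta=Y_1+D+\sum_k(G_k-m_k)\le eD+5HB.$$
The choice of $N$ gives $5HB\le\gamma N$. If $D\le\gamma N$, then $\Delta\le(e+1)\gamma\le4\gamma$. $\square$

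### B.2 Proof of Theorem 4.4

In an audit, the variables $G_k-d_k-W(\sigma)$ are martingale differences bounded by $2H$. Each audit is therefore accurate with probability at least $1-\delta$.

At the start of a round all ranks are distinct, so the list has at most $2\log_2K$ members. A round thus uses at most $T_0=\lceil N+2n\log_2K\rceil$ probes, and any $2T_0$ consecutive probes contain a complete round. Take $L=\lceil4T_0/\rho\rceil$, which is $O(H^6SA\iota^4/\epsilon^3)$. By Chernoff's bound, a fixed run of $L$ episodes has fewer than $2T_0$ probes with probability at most $e^{-T_0/2}\le\delta$.

There are at most $K$ audits, $K$ training runs and $K$ runs of length $L$. Outside an event of probability $3K\delta=\epsilon/(3H)$, Lemma 4.3 therefore applies to every campaign, however its time is chosen.

The event $\mathcal C_k$ is determined before the learner's random choices in episode $k$. Thus $\mathbb E[(v^\star-W(\pi_k))\mathbf 1_{\mathcal C_k}]$ receives at most $\epsilon/3$ from the oldest candidate, $\rho H=\epsilon/3$ from probes, and $\epsilon/3$ from the exceptional event.

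Finally, the algorithm stores $O(N\log K)$ deterministic policies and one Q-table, which gives the bounds on time and memory. $\square$

### B.3 Proof of Theorem 4.5

Put $\eta=\epsilon/40$. The notation below is local to this proof.

*Step 1: certificates.* A *certificate* assigns to each $(h,s)$ an action $a_h(s)$ and a value $v_h(s)\in[0,H]\cap(\eta/H)\mathbb Z$, with $v_{H+1}=0$. The set $\mathcal X$ of certificates satisfies $\log(2|\mathcal X|)=O(HS\iota)$. Running the optimal Bellman recursion and rounding down at each stage gives a certificate $\chi^\circ$ with
$$v_1(s_1)\ge v^\star-\eta,\qquad \mathbb E_\nu[R+v_{h+1}(S')]\ge v_h(s)\quad\text{for all }\nu\in\Gamma_{h,s,a_h(s)}.\tag{7}$$

A *record* at $(h,s,a)$ is a number $r\ge0$ together with a law $P$ on states. It *refutes* a certificate if $a_h(s)=a$ and $r+Pv_{h+1}<v_h(s)$. Set
$$\beta=\frac{\eta}{\log(2|\mathcal X|)},\qquad\kappa=\frac{\beta}{2HSA}\le\eta.$$
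The learner keeps a set of surviving certificates, initially $\mathcal X$. Each has mass $e^{v_1(s_1)/\beta}$, and $Z$ is their total mass. A record is *light* if it refutes surviving mass at most $Z/(2HSA)$.

*Step 2: proposals.* Let $\widetilde V_{H+1}=0$ and
$$\widetilde V_h(s)=\max_a\ \min_{(r,P)\text{ light at }(h,s,a)}\bigl(r+P\widetilde V_{h+1}\bigr).$$
The minima exist, since the light records form a closed set containing all records with $r\ge H$. The current *proposal* consists of a deterministic greedy policy $\pi$ for this recursion and the *cap* $\tau=\beta\log Z-\eta$. We have $\tau\le H$, and $\tau\ge v^\star-2\eta$ as long as $\chi^\circ$ survives.

We claim that $\widetilde V_1(s_1)\ge\tau$. Choose a minimizing record at each of the $HSA$ triples. Certificates of total mass at least $Z/2$ are refuted by none of them. Backward induction shows that each such certificate has $v_h\le\widetilde V_h$. Hence $Z/2\le|\mathcal X|e^{\widetilde V_1(s_1)/\beta}$, which is the claim.

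*Step 3: a failed proposal lowers the cap.* A *window* of a proposal is a set of $n$ episodes that are consecutive among its plays. Let $\bar G$ and $\bar d$ be the window's average return and response gap. Put $c_0=CH\sqrt\iota$ and $c=c_0H\sqrt S$.

If the window visits $(h,s)$ exactly $m\ge1$ times, its *empirical record* at $(h,s,\pi_h(s))$ is $(\hat r+c_0/\sqrt m,\hat P)$. Here $\hat r$ is the average reward and $\hat P$ is the empirical next-state law. If this record is light, then
$$\widetilde V_h(s)\le\hat r+c_0/\sqrt m+\hat P\widetilde V_{h+1}.$$
If all of the window's records are light, multiply these inequalities by $m$ and sum them. The values telescope, and Cauchy–Schwarz gives $\tau\le\widetilde V_1(s_1)\le\bar G+c/\sqrt n$.

So a window with $\bar G+c/\sqrt n<\tau$ has a record that is not light. Deleting the certificates it refutes multiplies $Z$ by at most $1-1/(2HSA)$. The next cap is therefore lower by at least $\kappa$.

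*Step 4: the learner.* Set
$$\Lambda=\log(HK^2/\eta)\ge1+\log K,\qquad\lambda=\kappa/\Lambda,\qquad\gamma=\lambda/2.$$
The learner stores all proposals $(\pi^j,\tau_j)$ made so far, and $J$ denotes the newest. Let $y_j$ be the largest value of $(\tau_j-\bar G-c/\sqrt n)_+$ over past windows of proposal $j$, or zero if there are none. In episode $k$, the learner plays proposal $j$ with probability $p_k(j)$ proportional to the weight
$$w_j=\exp\bigl((\tau_j-2y_j)/\lambda\bigr).$$
As soon as $y_J>0$, it deletes certificates as in Step 3 and adds the next proposal. If no certificate survives, it plays arbitrarily from then on. Thus $y_J=0$ and $J\le K$ at the start of every episode, and each $w_j$ only decreases.

Let $\Delta_j=(\tau_j-W(\pi^j))_+$ and $f_k=\sum_jp_k(j)(\Delta_j-y_j)$. Here and below, $y_j$ is taken at the start of the episode in question, and $j_k$ is the proposal played. With probability at least $1-10\eta/H$, the following all hold.

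- (i) No empirical record refutes $\chi^\circ$.
- (ii) Every window of every proposal has $|\bar G-W(\pi^j)-\bar d|\le c/\sqrt n$.
- (iii) Over every run of $L$ episodes, $\sum_kf_k\le\sum_k(\Delta_{j_k}-y_{j_k})+c\sqrt L$.
- (iv) In every episode, $\tau_{j_k}-2y_{j_k}\ge\tau_J-\kappa$.

The first three follow from Azuma's inequality and a union bound over $O(HSK^3)$ sums, using (7) for (i). The last fails with probability at most $K^2e^{-\Lambda}=\eta/H$. We work on this event. By (i), all caps are at least $v^\star-2\eta$. By (ii), $y_j\le\Delta_j$ at all times.

*Step 5: a campaign contains an episode with $f_k\le\lambda$.* After $n\ge1$ plays of proposal $j$ within the campaign, (ii) gives
$$\Delta_j-y_j\le\gamma+2c/\sqrt n.\tag{8}$$
Let $n_j$ be its total number of plays in the campaign. Since $H\le c$, its contribution to $\sum_k(\Delta_{j_k}-y_{j_k})$ is at most $\gamma n_j+5c\sqrt{n_j}$.

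Put $g_j=\tau_j-v^\star$. These numbers are $\kappa$-separated and at least $-2\eta$. Hence at most $11\eta/\kappa$ proposals have $g_j<8\eta$, and for these $\sum_j\sqrt{n_j}\le\sqrt{11\eta L/\kappa}$.

Now suppose $g_j\ge8\eta$ and $n_j\ge2$. Apply (iv), (8) and $\Delta_j\ge g_j$ at the last play of $j$ in the campaign:
$$v^\star-3\eta\le\tau_j-2y_j\le v^\star-g_j+2\gamma+4c/\sqrt{n_j-1}.$$
As $2\gamma\le\eta$, this gives $\sqrt{n_j-1}\le8c/g_j$. Since $g_j\le H\le c$, we get $\sqrt{n_j}\le9c/g_j$, which also holds when $n_j\le1$. By separation, these proposals have $\sum_j\sqrt{n_j}\le9c(1+\log K)/\kappa\le9c/\lambda$.

Combining these bounds with (iii), and summing over the campaign,
$$\frac1L\sum_kf_k\le\frac\lambda2+5c\sqrt{\frac{11\eta}{\kappa L}}+\frac{45c^2}{\lambda L}+\frac c{\sqrt L}.$$
The right side is at most $\lambda$ for $L=\lceil Cc^2\eta/(\kappa\lambda^2)\rceil$. Fix an episode $k$ in the campaign with $f_k\le\lambda$.

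*Step 6: security persists.* Under a softmax of temperature $\lambda$ over at most $K$ scores, the mean score is within $\lambda\log K$ of the largest. Since $W(\pi^j)\ge\tau_j-2y_j-(\Delta_j-y_j)$,
$$\sum_jp_k(j)W(\pi^j)\ge\tau_J-\lambda\log K-\lambda\ge v^\star-3\eta.\tag{9}$$

Let $\Omega$ be the total weight in episode $k$. The value $y_j$ never exceeds $\Delta_j$. By Jensen's inequality, the total weight in every later episode is therefore at least
$$\Omega\sum_jp_k(j)e^{-2(\Delta_j-y_j)/\lambda}\ge\Omega e^{-2f_k/\lambda}\ge e^{-2}\Omega.$$
All proposals added later have total weight at most $\sum_{i\ge1}e^{(\tau_J-i\kappa)/\lambda}\le2e^{-\Lambda}\Omega$. Existing weights only decrease, and $0\le v^\star-W(\pi^j)\le H$. By (9), every $k'\ge k$ therefore satisfies
$$\sum_jp_{k'}(j)\bigl(v^\star-W(\pi^j)\bigr)\le e^2\bigl(3\eta+2He^{-\Lambda}\bigr)\le4e^2\eta\le30\eta.$$
The exceptional event adds at most $10\eta$ in expectation, so the learner is $(L,\gamma,\epsilon)$-immune.

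Finally, $\eta/\kappa=\widetilde O(H^2S^2A)$ and $c^2=\widetilde O(H^4S)$. These give the stated values of $\gamma$ and $L$. $\square$
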